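\documentclass[a4paper,aps,onecolumn,notitlepage]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,physics,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\proj}[1]{\ketbra{#1}{#1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{An elementary proof of the optimal rate for storage and retrieval
of von Neumann measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An unknown von Neumann measurement in dimension $d$ is available for $N$ uses
and must later be imitated on a new input. Lewandowska, Kukulski, Pawela and
Pucha{\l}a showed that, for fixed $d$, the best average fidelity of the
imitation is $F_d=1-\Theta(1/N^2)$. We prove this theorem from first
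principles, with no representation theory and no imported result on port-based
teleportation. For the lower bound we probe the measurement with states drawn
coherently from a P\'olya urn, and the analysis comes down to completing a
square. For the upper bound we estimate one inner product in two ways. This
gives $F_d\le 1-1/(25N^2)$ for all $d\ge2$ and all $N$, adaptive schemes
included.
\end{abstract}

\maketitle

\section{Introduction}

Storage and retrieval is the task of imitating a quantum device that is no
longer at hand. The device is queried $N$ times, and what the queries reveal is
kept in a quantum memory. An input state arrives only afterwards, and the
memory must then stand in for the device. Such a protocol is known as an
$N\to1$ \emph{learning scheme}. The no-programming theorem~\cite{NC} and its
version for measurements~\cite{FDF,DP} rule out a perfect imitation, so one
asks how fast the error can decrease with $N$.

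For unitary channels, Bisio \emph{et al.}~\cite{BCDFP} showed that it is
optimal to make all queries in parallel. For von Neumann measurements this is
no longer true~\cite{BDPS}. The optimal rate for measurements was nevertheless
determined by Lewandowska, Kukulski, Pawela and Pucha{\l}a~\cite{LKPP}: in
every fixed dimension the average infidelity is $\Theta(1/N^2)$. Recent work
has turned to the memory cost of the heralded version of the task~\cite{TMP}.

Both halves of the proof in~\cite{LKPP} need substantial machinery. The upper
bound on the fidelity replaces the measurement by a unitary channel,
parallelizes the network, and expands the retrieval in permutation operators.
A case analysis over permutations then settles $d=2$, and a further reduction
gives general $d$. The lower bound is a reduction to deterministic port-based
teleportation (DPBT)~\cite{IH}, whose $1/N^2$ rate is taken from Christandl
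\emph{et al.}~\cite{CLMSSW}. That result rests in turn on a formula for the
teleportation fidelity in terms of Young diagrams~\cite{SSMH,MSSH}. A later
route to the same rate, through unitary estimation~\cite{YKSQM}, also relies on
representation theory. The elementary treatments of DPBT that we know of, by
Beigi and K\"onig~\cite{BK}, by Anshu, Devabathini and Jain~\cite{ADJ} and by
Anshu and Nguyen~\cite{AN}, use independent ports and reach only the error
$O(1/N)$.

In this work we prove both bounds directly, for all dimensions at once. The
only facts used without proof are standard linear algebra, purification,
Stinespring dilation and the invariance of the Haar measure.

Several of the ideas are inherited. As in~\cite{LKPP}, our scheme teleports the
input to a port that has already been measured. As in the convex-split
approach of~\cite{ADJ}, we find the teleporting measurement by decomposing the
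joint state of the ports and a reference system. For this step we use the
steering lemma of Hughston, Jozsa and Wootters~\cite{HJW}, whose proof we
include. Slowly varying weights that fade at the boundary of a simplex already
give the $1/N^2$ rate in~\cite{CLMSSW}, where they are placed on Young
diagrams. What appears to be new is that such weights can be placed on the
letter counts of a classical word, and that for the weights of a P\'olya
urn~\cite{EP} the required decomposition is a one-line identity. Our upper
bound joins the inner-product argument behind the no-programming
theorems~\cite{NC,FDF,DP} to the hybrid argument of Bennett, Bernstein,
Brassard and Vazirani~\cite{BBBV}.

Section~\ref{sec:problem} fixes the notation and states the theorem.
Section~\ref{sec:bounds} describes the scheme and states the two bounds, and
Section~\ref{sec:conclusions} discusses them. The complete proofs are in
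Appendices~\ref{app:lower} and~\ref{app:upper}.

\section{Problem formulation}\label{sec:problem}

\subsection{Mathematical framework}

Let $\HH_d=\mathbb{C}^d$, with basis $\ket0,\dots,\ket{d-1}$. We write
$\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a
matrix. Capital subscripts name registers, and identity factors are often
omitted. The maximally entangled state
$\ket\omega=d^{-1/2}\sum_i\ket i\ket i$ satisfies
$(K\otimes I)\ket\omega=(I\otimes K^\top)\ket\omega$ for every $d\times d$
matrix $K$, and both of its marginals are $I/d$.

A POVM is a finite family of positive semidefinite operators with sum $I$. A
unitary $U$ on $\HH_d$ defines the von Neumann measurement $\PP_U$ with effects
$P_{U,i}=U\proj iU^\dagger$. The device returns only a classical label, so it
acts as the channel $\rho\mapsto\sum_i\tr(P_{U,i}\rho)\proj i$.

\subsection{Learning setup}

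We use the model of~\cite{BDPS,LKPP}. A learning scheme $\LL$ prepares a state
$\sigma$ of a probe $\HH_d$ and a memory of any size. It applies $\PP_U$ to the
probe $N$ times. Between consecutive uses, channels $\CC_1,\dots,\CC_{N-1}$
turn the latest label and the memory into a new probe and a new memory. Let
$\sigma_U$ be the stored state, that is, the joint state of the last label and
the memory. Retrieval is a POVM $\{R_i\}_{i=0}^{d-1}$ on the input and the
stored state. None of $\sigma$, $\CC_k$, $R_i$ may depend on $U$. The retrieved
measurement $\QQ_U=\{Q_{U,i}\}_i$ is defined by
\begin{equation}\label{eq:retrieved}
\tr(Q_{U,i}\,\rho)=\tr\left[R_i(\rho\otimes\sigma_U)\right]
\end{equation}
for all input states $\rho$. Its fidelity, the Haar average of the fidelity,
and the optimal value are
\begin{equation}
\FF_d(\PP_U,\QQ_U)=\frac1d\sum_{i=0}^{d-1}\tr(P_{U,i}Q_{U,i}),\qquad
\FF_d^{\mathrm{avg}}(\LL)=\int dU\,\FF_d(\PP_U,\QQ_U),\qquad
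F_d=\max_\LL\FF_d^{\mathrm{avg}}(\LL).
\end{equation}
The case $d=1$ is trivial. We prove the main theorem of~\cite{LKPP} in the
following form.

\begin{theorem}\label{thm}
For every $d\ge2$ there is a constant $c_d$ such that, for all $N\ge1$,
\begin{equation}
1-\frac{c_d}{N^2}\le F_d\le1-\frac1{25N^2}.
\end{equation}
In particular, $F_d=1-\Theta(1/N^2)$ for each fixed $d\ge2$.
\end{theorem}

\section{Fidelity bounds}\label{sec:bounds}

Theorem~\ref{thm} is the conjunction of Lemmas~\ref{lem:lower}
and~\ref{lem:upper} below.

\subsection{Lower bound}\label{sec:lower}

Put $m=d^2$. Fix unit vectors $\ket{\phi_1},\dots,\ket{\phi_m}\in\HH_d$ whose
projectors form a basis of the Hermitian $d\times d$ matrices. One may take the
vectors $\ket j$, together with $(\ket j+\ket l)/\sqrt2$ and
$(\ket j+\mathrm{i}\ket l)/\sqrt2$ for $j<l$. Expanding the second tensor
factor of $\proj\omega$ in this basis gives Hermitian matrices $Y_a$, not
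necessarily positive, with
\begin{equation}\label{eq:dual}
\proj\omega=\frac1d\sum_{a=1}^mY_a\otimes\proj{\phi_a},\qquad
\sum_{a=1}^mY_a=I.
\end{equation}
The second equality follows from the first by a partial trace.

For a word $s\in\{1,\dots,m\}^N$, let $n_a=n_a(s)$ be the number of occurrences
of the letter $a$, and set
\begin{equation}\label{eq:urn}
\ket{\phi_s}=\ket{\phi_{s_1}}\otimes\dots\otimes\ket{\phi_{s_N}},\qquad
p(s)=\frac1Z\prod_{a=1}^m(n_a+2)!,
\end{equation}
where $Z$ makes $p$ a probability distribution. (This is the law of $N$ draws
from a P\'olya urn that starts with three balls of each of $m$ colors.) The
scheme uses a register $A$ with orthonormal basis $\{\ket s\}$ and $N$ ports
$B=B_1\cdots B_N$ of dimension $d$.

\begin{enumerate}
\item Prepare the state
$\ket\psi_{AB}=\sum_s\sqrt{p(s)}\,\ket s_A\ket{\phi_s}_B$.
\item Apply $\PP_U$ to every port. Store $A$ and the labels $j_1,\dots,j_N$.
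\item When the input arrives in a register $X$, measure $XA$ with a POVM
$\{M_k\}_{k=0}^N$. Return $j_k$ if the outcome is $k\ge1$, and return $0$
otherwise.
\end{enumerate}

\begin{lemma}\label{lem:lower}
The POVM $\{M_k\}$ can be chosen, independently of $U$, so that for every $U$
\begin{equation}
\FF_d(\PP_U,\QQ_U)\ge1-\frac{c_d}{N^2},\qquad
c_d=18\,d^5\sum_{a=1}^m\tr(Y_a^2).
\end{equation}
\end{lemma}

The idea is to let $X$ be maximally entangled with a reference $E$, and to ask
that outcome $k$ leave $E$ maximally entangled with $B_k$. The sum over $k$ of
these ideal outcomes differs from the actual state of $EB$ only by a factor
$I-2G_s$ in the term of each word $s$, where $G_s$ is typically of order $1/N$.
Adding a failure outcome with factor $G_s^2$ completes the square $(I-G_s)^2$.
The result is the marginal of a vector within distance $O(1/N)$ of the actual
state, and so the error probability is $O(1/N^2)$. Appendix~\ref{app:lower}
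carries this out.

\subsection{Upper bound}

\begin{lemma}\label{lem:upper}
For $d\ge2$ and $N\ge1$, every $N\to1$ learning scheme $\LL$ satisfies
\begin{equation}
\FF_d^{\mathrm{avg}}(\LL)\le1-\frac1{25N^2}.
\end{equation}
\end{lemma}

Here the idea is to rotate two vectors of the measured basis by the angle
$1/N$. After $N$ queries, the purified memories for the original and the
rotated basis still have overlap at least $1/2$. The first of the two original
vectors and the second of the two rotated ones have overlap about $1/N$, yet
they should receive different labels. This forces an error probability of
order $1/N^2$. The proof is in Appendix~\ref{app:upper}.

\section{Conclusions and discussion}\label{sec:conclusions}

We have proved $F_d=1-\Theta(1/N^2)$ by elementary means. In both directions
the rate is the square of an amplitude of order $1/N$. The lower bound holds
for each measurement separately and uses only parallel queries, while the
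upper bound covers all adaptive schemes.

The argument also proves the teleportation estimate that~\cite{LKPP} imports.
In Appendix~\ref{app:lower}, the projector $\Pi_k$ may be replaced by
$\proj\omega_{EB_k}$ with no change to Eq.~\eqref{eq:triangle}. The quantity
$\bra\Psi T\ket\Psi$ is then a lower bound on the entanglement fidelity of the
DPBT protocol that selects port $k$ on outcome $k\ge1$ and any port on outcome
$0$. This gives the achievability half of~\cite[Theorem~1.1]{CLMSSW}.

We have not optimized the constants. The representation-theoretic
analyses~\cite{CLMSSW,YKSQM} give a better dependence on $d$ than our $c_d$,
and our bounds do not determine the leading coefficient of $1-F_d$.

\appendix

\section{Proof of lower bound}\label{app:lower}

We first recall the steering lemma.

\begin{lemma}[Hughston, Jozsa and Wootters~\cite{HJW}]\label{lem:steer}
Let $\ket v\in\HH\otimes\HH'$ be a vector, not necessarily normalized, in a
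finite-dimensional space. Suppose that $\tr_{\HH'}\proj v=\sum_{k=0}^N\xi_k$
with all $\xi_k\ge0$. Then there is a POVM $\{M_k\}_{k=0}^N$ on $\HH'$ such
that $\tr_{\HH'}\left[(I\otimes M_k)\proj v\right]=\xi_k$ for every $k$.
\end{lemma}

\begin{proof}
Write $\ket v=\sum_j(K\ket j)\otimes\ket j$, so that
$\tr_{\HH'}\left[(I\otimes M)\proj v\right]=KM^\top K^\dagger$ and
$KK^\dagger=\sum_k\xi_k$. Let $K^+$ be the pseudoinverse of $K$, and put
$M_k^\top=K^+\xi_k(K^+)^\dagger\ge0$. The range of $\xi_k$ lies in that of $K$,
so $KM_k^\top K^\dagger=\xi_k$. The $M_k^\top$ sum to the projector $K^+K$.
Adding the projector onto $\ker K$ to $M_0^\top$ completes the POVM.
\end{proof}

With the notation of Section~\ref{sec:lower}, define
\begin{equation}
G_s=\sum_{a=1}^m\frac{Y_a}{n_a+2},\qquad
\varepsilon=\frac1d\sum_sp(s)\tr(G_s^2).
\end{equation}

\begin{lemma}\label{lem:moment}
We have $4\varepsilon\le c_d/N^2$.
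\end{lemma}

\begin{proof}
There are $N!/\prod_an_a!$ words with counts $(n_1,\dots,n_m)$, so under $p$
these counts have probability proportional to $\prod_a\binom{n_a+2}2$. Let
$[z^N]$ denote the coefficient of $z^N$. Since
$\sum_{n\ge0}\binom{n+2}2z^n=(1-z)^{-3}$, we have for each $a$
\begin{equation}
\mathbb{E}\,\frac2{(n_a+2)^2}\le\mathbb{E}\,\binom{n_a+2}2^{-1}
=\frac{[z^N]\,(1-z)^{-(3m-2)}}{[z^N]\,(1-z)^{-3m}}
=\frac{(3m-1)(3m-2)}{(N+3m-1)(N+3m-2)}\le\frac{9m^2}{N^2}.
\end{equation}
The Cauchy--Schwarz inequality gives
$\tr(G_s^2)\le\big(\sum_a\tr(Y_a^2)\big)\big(\sum_a(n_a+2)^{-2}\big)$. Hence
$4\varepsilon\le\frac{18m^3}{dN^2}\sum_a\tr(Y_a^2)=c_d/N^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
\emph{The decomposition.} Let $E$ be a reference register of dimension $d$.
Define operators on $EB$ by
\begin{equation}
\xi_0=\frac1d\sum_sp(s)\,G_s^2\otimes\proj{\phi_s},\qquad
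\xi_k=\frac1d\sum_s\frac{p(s)}{n_{s_k}+2}\,Y_{s_k}\otimes\proj{\phi_s}
\quad(1\le k\le N).
\end{equation}
Clearly $\xi_0\ge0$ and $\tr(\xi_0)=\varepsilon$. Fix $k\ge1$, and let $t$ be
the word $s$ with its $k$th letter deleted. By Eq.~\eqref{eq:urn}, the weight
$p(s)/(n_{s_k}+2)$ equals $Z^{-1}\prod_a(n_a(t)+2)!$, which does not depend on
$s_k$. Summing over $s_k$ with Eq.~\eqref{eq:dual} therefore gives
\begin{equation}\label{eq:ideal}
\xi_k=\proj\omega_{EB_k}\otimes\tau,\qquad
\tau=\frac1Z\sum_t\Big(\prod_a(n_a(t)+2)!\Big)\proj{\phi_t}\ \ge\ 0,
\end{equation}
where $\tau$ acts on the other $N-1$ ports. For every word $s$ we also have
\begin{equation}\label{eq:square}
G_s^2+\sum_{k=1}^N\frac{Y_{s_k}}{n_{s_k}+2}
=G_s^2+\sum_{a=1}^m\frac{n_a}{n_a+2}\,Y_a
=G_s^2+I-2G_s=(I-G_s)^2.
\end{equation}

\emph{The measurement.} Consider the vectors
\begin{equation}
\ket\Psi=\ket\omega_{EX}\ket\psi_{AB},\qquad
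\ket{\Psi'}=\sum_s\sqrt{p(s)}\,
\big[(I-G_s)_E\ket\omega_{EX}\big]\ket s_A\ket{\phi_s}_B.
\end{equation}
The $\ket s$ are orthonormal, so $\|\Psi-\Psi'\|^2=\varepsilon$, and
Eq.~\eqref{eq:square} gives
\begin{equation}
\tr_{XA}\proj{\Psi'}=\frac1d\sum_sp(s)\,(I-G_s)^2\otimes\proj{\phi_s}
=\sum_{k=0}^N\xi_k.
\end{equation}
Let $\{M_k\}$ be the POVM on $XA$ that Lemma~\ref{lem:steer} provides for this
decomposition. It does not depend on $U$.

\emph{The fidelity.} Fix $U$ and put
\begin{equation}
\Pi_k=\sum_i\big(P_{U,i}^\top\big)_E\otimes(P_{U,i})_{B_k},\qquad
T=\sum_{k=1}^N(M_k)_{XA}\otimes\Pi_k.
\end{equation}
Each $\Pi_k$ is a projector, so $0\le T\le I$. Measuring $E$ with
$\{P_{U,i}^\top\}_i$ in the state $\ket\omega_{EX}$ yields a uniformly random
$i$ and leaves $X$ in the state $P_{U,i}$. The fidelity $\FF_d(\PP_U,\QQ_U)$ is
the probability that the scheme then returns $i$, while $\bra\Psi T\ket\Psi$ is
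the probability that $k\ge1$ and $j_k=i$. Thus
$\FF_d(\PP_U,\QQ_U)\ge\bra\Psi T\ket\Psi$.

The projector $\Pi_k$ fixes $\ket\omega_{EB_k}$, so $\Pi_k\xi_k=\xi_k$ by
Eq.~\eqref{eq:ideal}. Consequently
\begin{equation}
\bra{\Psi'}(I-T)\ket{\Psi'}
=\sum_{k=0}^N\tr(\xi_k)-\sum_{k=1}^N\tr(\Pi_k\xi_k)=\varepsilon.
\end{equation}
The triangle inequality now gives
\begin{equation}\label{eq:triangle}
\sqrt{1-\bra\Psi T\ket\Psi}=\big\|\sqrt{I-T}\,\Psi\big\|
\le\big\|\sqrt{I-T}\,\Psi'\big\|+\|\Psi-\Psi'\|=2\sqrt\varepsilon.
\end{equation}
Hence $1-\FF_d(\PP_U,\QQ_U)\le4\varepsilon\le c_d/N^2$ by
Lemma~\ref{lem:moment}.
\end{proof}

\section{Proof of upper bound}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Purify $\sigma$, replace each $\CC_k$ by a Stinespring isometry, and replace
each use of $\PP_U$ by its dilation $JU^\dagger$, where
$J\ket l=\ket l\ket l$. Keeping all the environments, we obtain a purification
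$\ket{\chi_U}$ of $\sigma_U$. Extend the $R_i$ by the identity on the
environments. Changing the $N$ queries from $JU^\dagger$ to $JV^\dagger$ one at
a time shows that, for all unitaries $U$ and $V$,
\begin{equation}\label{eq:hybrid}
\|\chi_U-\chi_V\|\le N\,\|U-V\|.
\end{equation}

Let $e_l(U)=1-\tr(P_{U,l}Q_{U,l})$ and $\bar e_l=\int dU\,e_l(U)$. The mean of
the $d$ numbers $\bar e_l$ is $\delta=1-\FF_d^{\mathrm{avg}}(\LL)$. The two
smallest of them, with labels $i\ne j$, therefore satisfy
$\bar e_i+\bar e_j\le2\delta$. Let $W$ rotate the plane of $\ket i$ and
$\ket j$ by the angle $1/N$ and fix the other basis vectors. Then
$\|W-I\|\le1/N$ and $|\bra iW\ket j|=\sin(1/N)\ge4/(5N)$. For any $U$, consider
the unit vectors
\begin{equation}
\ket x=U\ket i\otimes\ket{\chi_U},\qquad
\ket y=UW\ket j\otimes\ket{\chi_{UW}}.
\end{equation}
By Eq.~\eqref{eq:hybrid},
$\mathrm{Re}\braket{\chi_U}{\chi_{UW}}
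=1-\frac12\|\chi_U-\chi_{UW}\|^2\ge\frac12$, so
$|\braket{x}{y}|\ge2/(5N)$.

By Eq.~\eqref{eq:retrieved} and $R_i\le I-R_j$, we have
$\bra x(I-R_i)\ket x=e_i(U)$ and $\bra yR_i\ket y\le e_j(UW)$. Since
$0\le R_i\le I$, the Cauchy--Schwarz inequality gives
\begin{equation}
\frac2{5N}\le|\braket{x}{y}|
\le|\bra x(I-R_i)\ket y|+|\bra xR_i\ket y|
\le\sqrt{e_i(U)}+\sqrt{e_j(UW)}.
\end{equation}
Square this, use $(a+b)^2\le2a^2+2b^2$, and integrate over $U$. As $UW$ is also
Haar distributed,
\begin{equation}
\frac4{25N^2}\le2(\bar e_i+\bar e_j)\le4\delta,
\end{equation}
which is the claim.
\end{proof}

\end{document}
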